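# Extending the Anisotropic Coarea Formula: Metric Targets and Arbitrary Label Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous cuts rest on the coarea formula, which Olsson, Byröd, Overgaard and Kahl proved for the anisotropic total variation of real-valued functions. The known substitutes for vector-valued maps and for metric labels lose a factor that depends on the target space. We remove this dependence.

Let the domain be a cube in $\mathbf R^N$, and let the anisotropy be a continuous matrix field with eigenvalues in $[\kappa,K]$, $\kappa>0$. We show that a map of bounded variation into any separable metric space can be cut into pieces of oscillation at most $h$, with total anisotropic perimeter at most $C_NL/h$ times its total variation. Here $L=1$ for $N=2$. For $N\ge3$ we have $L=1+\log(K/\kappa)$, and this order is optimal.

We deduce a thresholding theorem for arbitrary finite label sets. For data terms built from a fixed power of the label distance, it shows that the convex relaxation of multi-class segmentation loses a factor independent of the number of labels and of their metric.

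## 1. Introduction

Olsson, Byröd, Overgaard and Kahl [16] showed that the anisotropic total variation of a real function is the integral of the anisotropic perimeters of its level sets. (See [1] for earlier work on this functional.) A relaxed two-class segmentation can therefore be thresholded without loss. Color images, vector fields and relaxed multi-class labelings have no ordered level sets, and one has to ask what it costs to cut them into nearly constant pieces. We show that this cost is governed by the image domain alone.

Throughout, the domain is a cube in $\mathbf R^N$, $N\geq 2$, and the matrix field is continuous with eigenvalues in $[\kappa,K]$, $\kappa>0$. We put

$$L=1\quad(N=2),\qquad L=1+\log(K/\kappa)\quad(N\ge3).$$

The letters $C$ and $c$ denote positive constants that depend only on $N$. The paper has three main results.

- **A coarea inequality for every target.** A BV map $u$ into a separable metric space can be cut into pieces of oscillation at most $h$ with total perimeter at most $CL\,J_A(u)/h$, where $J_A$ is the anisotropic total variation (Theorem 3.1).

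- **The optimal dependence on the anisotropy.** For $N\ge3$ the factor $\log(K/\kappa)$ is necessary (Theorem 4.2).

- **Thresholding to any finite label set.** Every value of $u$ can be replaced by an almost nearest label, while the total variation grows by a factor of at most $CL$ (Theorem 5.1). This gives an a priori bound for convex relaxations whose data terms are sums of $p$-th powers of label distances (Theorem 5.2).

Earlier methods give factors that depend on the target. Pulling back a random partition of the target loses $O(\sqrt m)$ for Euclidean $\mathbf R^m$ [6], and $O(\log k)$ for a space with $k$ points [4, 10]. The closest result in the continuous setting is the approximate coarea formula of Lellmann, Lenzen and Schnörr [15] for the relaxation of [5]. Its factor is twice the ratio of the largest to the smallest label distance. On general graphs, thresholding to $k$ labels is the 0-extension problem. There the loss is $O(\log k/\log\log k)$ [9], and it can be $\Omega(\sqrt{\log k})$ for the earthmover relaxation [11].

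For planar graphs, constant factors are due to Klein, Plotkin and Rao [12] and to Călinescu, Karloff and Rabani [4]. Our case $N=2$ transfers their work to the continuum. The main new case is $N\ge3$. Grids in these dimensions contain arbitrarily large complete minors, so the method of [12] gives no uniform bound. To our knowledge, the result is new there even for the isotropic metric, as is its consequence for grid graphs (Corollary 4.1).

Two limitations should be noted. For real-valued functions the identity of [16] is sharper than our inequality, and we use it as a tool. Also, Theorem 5.2 restricts the data term, whereas [15] allows any nonnegative one. It improves on [15] when the label distances vary widely, but it does not improve the factor 2 for the Potts model.

## 2. Continuous Cuts with Metric Targets

Let $\Omega=(0,1)^N$, and let $A$ be a continuous field of symmetric matrices on $\overline\Omega$ with

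$$\kappa|\xi|^2\le \xi^TA(x)\xi\le K|\xi|^2 .$$

Write $|\xi|_A=\sqrt{\xi^TA\xi}$ and $|\xi|_A^*=\sqrt{\xi^TA^{-1}\xi}$. For $f\in BV(\Omega)$, let $|Df|_A$ be the anisotropic variation measure, and put $J_A(f)=|Df|_A(\Omega)$.

### 2.1. The Scalar Case

Let $u^s$ be the indicator function of $\{u>s\}$. The formula of [16] reads

$$J_A(u)=\int_{-\infty}^\infty J_A(u^s)\,ds. \tag{1}$$

It has two consequences that can be stated without ordering the values.

Call a countable measurable partition $(S_i)$ of $\Omega$ *$h$-fine* for $u$ if, after removal of a null set, every $u(S_i)$ has diameter at most $h$. Cut at the levels $t+h\mathbf Z$ and average over $t$. By (1), some $h$-fine partition satisfies

$$h\sum_iJ_A(\chi_{S_i})\le2J_A(u). \tag{2}$$

Similarly, if $0\le u\le1$, some threshold $s\in(1/3,2/3)$ gives a binary function $l=u^s$ with

$$|l-u|\le2\operatorname{dist}(u,\{0,1\}),\qquad J_A(l)\le3J_A(u). \tag{3}$$

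These are the two statements that we extend.

### 2.2. The Total Variation of a Metric-Valued Map

Let $(Z,d)$ be a separable metric space. Let $u:\Omega\to Z$ be measurable, with $d(u,z)$ integrable for $z\in Z$. Following Ambrosio [2], we write $u\in BV(\Omega;Z)$ if there is a finite measure $\mu$ such that

$$|D(\varphi\circ u)|_A\le\mu\quad\text{for all 1-Lipschitz }\varphi:Z\to\mathbf R .$$

We define $J_A(u)$ as the mass of the least such $\mu$. For $Z=\mathbf R$ this is the functional above. For a labeling $l$ with finitely many values and interfaces $\Gamma_{\alpha\beta}$, it is

$$J_A(l)=\sum_{\{\alpha,\beta\}}d(\alpha,\beta)\int_{\Gamma_{\alpha\beta}}|\nu|_A\,d\mathcal H^{N-1}. \tag{4}$$

Most of our work is done with Lipschitz maps. A map $u$ into a pseudometric space is *regular with control $w$* if $w\ge0$ is continuous on $\overline\Omega$ and

$$\limsup_{y\to x}\frac{d(u(x),u(y))}{|y-x|^*_{A(x)}}\le w(x)\qquad(x\in\Omega).$$

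In that case $d(u(x),u(y))$ is at most the integral of $w\,|y-x|_A^*$ along the segment from $x$ to $y$, parametrized by $[0,1]$. Moreover $|\nabla(\varphi\circ u)|_A\le w$ a.e. for every 1-Lipschitz $\varphi$. We write $w(B)=\int_Bw\,dx$.

**Lemma 2.1.** *(a) $J_A$ is lower semicontinuous under $L^1$ convergence.*

*(b) Embed $Z$ isometrically in $\ell_\infty$. Every $u\in BV(\Omega;Z)$ is the limit, in $L^1$ and a.e., of regular maps $u_n:\Omega\to\ell_\infty$ whose controls satisfy $\limsup w_n(\Omega)\le J_A(u)$.*

*Proof.* (a) Let $u_n\to u$ with $\liminf J_A(u_n)<\infty$. Pass to a subsequence that realizes the lower limit and whose measures $\mu_n$ converge weakly to a measure $\mu$. Let $\varphi$ be 1-Lipschitz and $0\le\zeta\in C_c(\Omega)$. Lower semicontinuity in the scalar case gives $\int\zeta\,d|D(\varphi\circ u)|_A\le\int\zeta\,d\mu$. Hence $\mu$ is admissible for $u$.

(b) Let $\mu$ be the least admissible measure, and let $\rho\in C_c^\infty(\Omega)$ be a probability density. Define

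$$\rho_\tau(x,y)=\tau^{-N}\rho\Big(\frac{y-(1-\tau)x}{\tau}\Big),\qquad u_\tau(x)=\int_\Omega\rho_\tau(x,y)u(y)\,dy .$$

These Bochner integrals are $C^1$ on $\overline\Omega$ and converge to $u$ in $L^1$ as $\tau\to0$. Each coordinate of $\ell_\infty$ is 1-Lipschitz. Differentiating coordinatewise and using the uniform continuity of $A$, we get

$$\|\partial_\xi u_\tau(x)\|_\infty\le(1+o(1))\,|\xi|^*_{A(x)}\int\rho_\tau(x,y)\,d\mu(y),$$

uniformly in $x$ and $\xi$. This provides a control with integral at most $(1+o(1))\mu(\Omega)$. A subsequence converges a.e. ∎

## 3. A Coarea Inequality for Arbitrary Targets

In this section we extend (2).

**Theorem 3.1 (Anisotropic Coarea for Metric Targets).** *Let $Z$ be a separable metric space, $u\in BV(\Omega;Z)$ and $h>0$. There is an $h$-fine partition $(S_i)$ of $\Omega$ with*

$$h\sum_iJ_A(\chi_{S_i})\le CL\,J_A(u). \tag{5}$$

We first prove that a regular map into any pseudometric space has an $h$-fine partition with

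$$h\sum_iJ_A(\chi_{S_i})\le CL\,w(\Omega). \tag{6}$$

Multiplying $A$ by a constant, we assume $\kappa=1$ and put $\Lambda=\sqrt K$. The plan is to cut $\Omega$ cheaply into sets on which $u$ stays close to at most $(2\Lambda)^C$ points. Each such set can then be split with a logarithmic loss.

**Perimeters.** We collect the standard facts that we need; see [3]. Set $A=I$ outside $\Omega$, including on $\partial\Omega$. For a rectifiable hypersurface $\Gamma$, let $\sigma(\Gamma)=\int_\Gamma|\nu|_A\,d\mathcal H^{N-1}$. Thus $\mathcal H^{N-1}\le\sigma\le\Lambda\mathcal H^{N-1}$.

For $E\subset\Omega$, let $\partial^*E$ be its reduced boundary in $\mathbf R^N$, and let $E^1$ be its set of points of density one. Put $P(E)=\sigma(\partial^*E)$. Then $J_A(\chi_E)=\sigma(\partial^*E\cap\Omega)\le P(E)$.

The weighted form of (1) says that, for Lipschitz $f$ and Borel $\psi\ge0$,

$$\int_{-\infty}^\infty\int_{\partial^*\{f<t\}\cap\Omega}\psi\,d\sigma\,dt=\int_\Omega\psi\,|\nabla f|_A\,dx. \tag{7}$$

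In a partition of finite total perimeter, $\mathcal H^{N-1}$-a.e. point either has density one in one part or lies on the reduced boundaries of exactly two parts [3, Thm. 4.17]. In particular, sets $E\subset R$ of finite perimeter satisfy

$$P(E)+P(R\setminus E)=P(R)+2\sigma(\partial^*E\cap R^1). \tag{8}$$

Finally, the isoperimetric and trace inequalities give

$$P(E)\ge|E|^{1-1/N},\qquad\text{and}\qquad P(E)\le CJ_A(\chi_E)\ \text{ if }|E|\le1/2. \tag{9}$$

**Proof of the Coarea Inequality.** Steps I–IV prove (6) in every dimension, with $\log(2\Lambda)$ in place of $L$. In these steps we rescale $d$ and $w$ so that $h=8$. The side length of a cube $Q$ is denoted by $s(Q)$.

STEP I. *Removing concentrations of the variation.* We select dyadic subcubes of $\Omega$, working from small to large. Related dyadic selections for BV functions appear in [7].

Suppose that all proper subcubes of $Q$ have been considered. Call the maximal selected ones the *holes* of $Q$, and let $G_Q$ be $Q$ with its holes removed. Put

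$$m(Q)=w(G_Q)+\sum_{Q'\text{ a hole of }Q}s(Q')^{N-1}.$$

Select $Q$ if $m(Q)\ge(\Lambda+1)s(Q)^{N-1}$. Since $w$ is bounded, the process can start at a level below which nothing is selected.

Each of the $2^N$ dyadic children $Q'$ of $Q$ contributes at most $(\Lambda+1)s(Q')^{N-1}$ to $m(Q)$, whether it is selected or not. Therefore

$$m(Q)\le2(\Lambda+1)s(Q)^{N-1}\quad\text{for every }Q. \tag{10}$$

Now sum the selection criterion over the selected cubes. Their sets $G_Q$ are disjoint, and each selected cube is a hole of at most one other selected cube. It follows that

$$\Lambda\sum_{Q\text{ selected}}s(Q)^{N-1}\le w(\Omega).$$

Call $G_Q$ a *region* if $Q$ is selected or $Q=\Omega$. The regions are finite unions of cubes, and they partition $\Omega$ up to a null set. The last inequality gives

$$J_A(\chi_{G_\Omega})+\sum_{Q\text{ selected}}P(G_Q)\le Cw(\Omega). \tag{11}$$

For every region $G$ and every open dyadic cube $Q$ of $\mathbf R^N$, we also have

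$$w(G\cap Q)+\mathcal H^{N-1}(\partial G\cap Q)\le C\Lambda\,s(Q)^{N-1}. \tag{12}$$

To see this, let $G=G_{Q_0}$ meet $Q$ in positive volume. If $Q\subset Q_0$, then $G\cap Q=G_Q$ and (10) applies. Otherwise $Q\supset Q_0$, and we apply (10) to $Q_0$ and add the area of $\partial Q_0$.

STEP II. *Most of a region is locally close to a few values.* Fix

$$\theta=(4^{N+2}\Lambda)^{-N}.$$

Let $G$ be a region and $Q$ a dyadic cube of side $s$. We claim that there is a nonempty set $F\subset Z$ of at most $n=(C\Lambda/\theta^2)^N$ points with

$$\big|\{x\in G\cap Q:\operatorname{dist}(u(x),F)>1\}\big|\le\theta s^N. \tag{13}$$

It suffices to treat $Q\subset\Omega$. Divide $Q$ into $M^N$ open cubes $q$ of side $r=s/M$, and put

$$\omega(q)=w(G\cap q)+\mathcal H^{N-1}(\partial G\cap q).$$

Fix a vector $v$, and consider the points $x$ with $x,x+v\in G\cap q$. Those whose segment $[x,x+v]$ meets $\partial G$ form a set of volume at most $|v|\,\mathcal H^{N-1}(\partial G\cap q)$. For the others,

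$$d(u(x),u(x+v))\le|v|\int_0^1(w\chi_{G\cap q})(x+tv)\,dt .$$

Integrating over $x$ and then over $v\in[-r,r]^N$ gives

$$\int_{G\cap q}\int_{G\cap q}\min\{1,d(u(x),u(y))\}\,dx\,dy\le Cr^{N+1}\omega(q).$$

If $|G\cap q|\ge\theta r^N/2$, we can therefore choose $y_q\in G\cap q$ such that

$$\big|\{x\in G\cap q: d(u(x),u(y_q))>1\}\big|\le Cr\,\omega(q)/\theta .$$

Let $F$ consist of these values $u(y_q)$, or of one arbitrary point if there are none. The other cubes $q$ contain at most volume $\theta s^N/2$ of $G$. By (12), the left side of (13) is at most

$$\frac{\theta s^N}{2}+\frac{C\Lambda s^N}{M\theta}.$$

Taking $M$ of order $\Lambda/\theta^2$ proves the claim.

STEP III. *Peeling off sets with few values.* Let $R$ be a subset of a region $G$, with finite perimeter and positive volume. We construct a set $E\subset R$ whose perimeter is paid for by $w(E)$ and by the decrease of $P(R)$.

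Choose a largest dyadic cube $Q$ of $\mathbf R^N$ with $|R\cap Q|\ge2\theta|Q|$, and let $s$ be its side. Such a cube exists by the Lebesgue density theorem, because $R$ has finite positive volume. Put

$$p=\theta^{1-1/N}s^{N-1}.$$

The concentric cube $3Q$ is covered by $2^N$ dyadic cubes of side $2s$. By the maximality of $Q$, we get $|R\cap3Q|\le2\cdot4^N\theta s^N$. Fubini's theorem then gives a concentric open cube $T$, with $Q\subset T\subset3Q$, such that

$$\sigma(\partial T\cap R^1)\le2\cdot4^N\Lambda\theta s^{N-1}=p/8. \tag{14}$$

Take $F$ from Step II for $G$ and $Q$. Let $f=\operatorname{dist}(u,F)$ and $E_t=R\cap T\cap\{f<t\}$. For $t>1$, (13) and (9) give

$$|E_t|\ge\theta s^N,\qquad P(E_t)\ge p. \tag{15}$$

We choose $t$ by region growing, as in [14, 10]. Let

$$\pi(t)=\sigma(\partial^*\{f<t\}\cap T\cap R^1),\qquad V(t)=\int_1^t\pi(r)\,dr .$$

By (7) and (12), we have $V(t)\le w(E_t)\le C\Lambda s^{N-1}$. If $\pi(t)>bV(t)+p/8$ for a.e. $t\in(1,2)$, then

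$$V(2)\ge\frac p8\cdot\frac{e^b-1}{b}.$$

This is impossible when $b$ is a sufficiently large multiple of $\log(2\Lambda)$, the multiple depending only on $N$. Fix such a $b$. Then there is a $t\in(1,2)$ for which $\{f<t\}$ has finite perimeter and $\pi(t)\le bw(E_t)+p/8$.

Put $E=E_t$. From (14) and (15),

$$\sigma(\partial^*E\cap R^1)\le bw(E)+p/4\le bw(E)+P(E)/4 .$$

Inserting this into (8) yields

$$P(E)\le2\big(P(R)-P(R\setminus E)\big)+4b\,w(E). \tag{16}$$

Start from a set $R_0\subset G$ and repeat the construction on what remains. The resulting sets $E^{(1)},E^{(2)},\dots$ exhaust $R_0$ up to a null set. Otherwise the final remainder would have density at least $2\theta$ in some dyadic cube $Q_\infty$. Every round would then use a cube at least as large as $Q_\infty$, and would remove volume at least $\theta|Q_\infty|$ by (15). This cannot go on indefinitely. Summing (16), we obtain

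$$\sum_jP(E^{(j)})\le2P(R_0)+4b\,w(R_0). \tag{17}$$

For every region $G\ne G_\Omega$ we take $R_0=G$. The region $G_\Omega$ needs one preliminary cut, because (11) does not control its boundary on $\partial\Omega$. Apply Step II to it with $Q=\Omega$, and let $f=\operatorname{dist}(u,F)$. By (7), choose $t\in(1,2)$ with $J_A(\chi_{\{f<t\}})\le w(\Omega)$. Remove the set $G_\Omega\cap\{f<t\}$, and let $R_0$ be the rest. Then $|R_0|\le\theta$, so (9) and (11) give $P(R_0)\le Cw(\Omega)$.

Combining (11) and (17), we have partitioned $\Omega$ into sets $E$ with

$$\sum_EJ_A(\chi_E)\le C\log(2\Lambda)\,w(\Omega). \tag{18}$$

On each $E$ we have $\operatorname{dist}(u,F)<2$ for some set $F$ of at most $n$ points.

STEP IV. *Separating the values.* We split each $E$ by the random procedure of [4]. For $z\in F$, put $f_z=d(u,z)+a_z$. Choose the constants $a_z\in(0,1)$ so that the sets $\{f_z=f_{z'}\}$, $z\ne z'$, are null. This excludes only countably many values of each difference $a_z-a_{z'}$.

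Choose $r\in(3,4)$ and an ordering of $F$, uniformly and independently. Assign $x\in E$ to the first $z$ with $f_z(x)<r$. Every point is assigned, and the image of each piece has diameter at most $8$.

Up to an $\mathcal H^{N-1}$-null set, a point $x\in E^1$ of a new interface lies on some $\partial^*\{f_z<r\}$ such that no earlier $z'$ has $f_{z'}(x)<r$. Indeed, such a $z'$ would prevent all later centers from influencing a neighborhood of $x$.

On $\partial^*\{f_z<r\}\cap\Omega$ we have $f_z=r$. The condition on the ordering therefore has probability $1/k_z(x)$, where

$$k_z(x)=1+\#\{z':f_{z'}(x)<f_z(x)\}.$$

For a.e. $x$ these ranks are distinct. By (7), the expected $\sigma$-area of the new interfaces is at most

$$\sum_{z\in F}\int_E\frac{w}{k_z}\,dx\le(1+\log n)\,w(E)\le C\log(2\Lambda)\,w(E).$$

Fix an outcome that satisfies this bound for each $E$. Each new interface belongs to two pieces. Together with (18), this proves (6) with the factor $\log(2\Lambda)$, and hence proves (6) for $N\ge3$.

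STEP V. *The plane.* We use the following theorem of [12]. Let a planar graph have edge capacities $c_e\ge0$ and lengths $d_e\ge0$. For each $h>0$, its vertices can be partitioned into sets of diameter at most $h$ in the shortest-path metric of the graph, with cut capacity at most $Ch^{-1}\sum_ec_ed_e$.

Let $N=2$. We may assume $w(\Omega)>0$, since otherwise $u$ is constant. Divide $\Omega$ into squares $Q$ so small that $\sum_Q|Q|\sup_Qw\le2w(\Omega)$, and that on each square $A$ is within a factor 2 of a constant matrix $A_Q$. Tile each $Q$ by parallelograms that are squares of side $\eta$ for the norm $|\cdot|^*_{A_Q}$, clipping them at $\partial Q$.

Join two cells if they share a segment. The resulting graph is planar. Choose a point in each cell. Let $c_e$ be the $\sigma$-length of the shared segment, and let $d_e$ be the distance between the values of $u$ at the two chosen points.

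Inside $Q$, a full cell has area $\eta^2\sqrt{\det A_Q}$, and

$$c_e\le C\eta\sqrt{\det A_Q},\qquad d_e\le C\eta\sup_Qw .$$

The edges between different squares have bounded total capacity, and their lengths tend to zero with $\eta$. Hence $\sum_ec_ed_e\le Cw(\Omega)$ for small $\eta$.

Apply the quoted theorem with $h/2$. For small $\eta$, the corresponding unions of cells form an $h$-fine partition. It satisfies (6) with $L=1$.

STEP VI. *General BV maps.* Apply (6) to the maps $u_n$ of Lemma 2.1. The partitions have uniformly bounded total perimeter. After the parts are ordered by volume, a subsequence converges part by part in $L^1$ to a partition $(S_i)$ of $\Omega$ [3, Thm. 4.19 and Rem. 4.20].

We may assume that $u_n$ and all the indicator functions converge a.e. Outside a null set, two points of $S_i$ then lie in the same part for all large $n$. So $(S_i)$ is $h$-fine for $u$. Lower semicontinuity and Fatou's lemma give (5). ∎

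## 4. The Relation to Cuts on Grid Graphs

We now connect Theorem 3.1 with discrete cuts. This gives a result for grids and shows that the logarithm in (5) is needed.

Consider the nearest-neighbor graph on $\{1,\dots,n\}^N$, with capacities $c_e\in[1,\Lambda]$. Let $v$ map its vertices to a metric space, and let $d_e$ be the distance between the values of $v$ at the ends of $e$. Identify the vertices with the voxels of side $\delta=1/n$ in $\Omega$, and let $u$ equal $v$ on each voxel.

For an edge $e$, take the two cubes of side $\delta/2$ centered in its voxels, and let $U_e$ be the interior of their convex hull. Choose a continuous function $0\le\zeta_e\le1$ that equals 1 on $U_e$ and is supported within distance $\delta/8$ of it. Put

$$a=\max\{1,\max_ec_e\zeta_e\},\qquad A=a^2I .$$

Then $1\le a\le\Lambda$. We have $a\ge c_e$ on $U_e$, and $a\le c_e$ on the voxel face crossed by $e$. By (4),

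$$J_A(u)\le\delta^{N-1}\sum_ec_ed_e. \tag{19}$$

Let $(S_i)$ be an $h$-fine partition for $u$ with finite total perimeter. Shift all voxel centers by one uniformly random vector in $(-\delta/4,\delta/4)^N$. Group the vertices according to the parts that contain their shifted centers. Almost surely, $v$ has oscillation at most $h$ on each group.

Slicing by lines parallel to $e$ shows that $e$ is cut with probability at most

$$(2/\delta)^{N-1}\sum_i\mathcal H^{N-1}(\partial^*S_i\cap U_e).$$

Each point lies in at most $2N$ of the sets $U_e$. Some shift therefore satisfies

$$\delta^{N-1}\sum_{e\text{ cut}}c_e\le C\sum_iJ_A(\chi_{S_i}). \tag{20}$$

### 4.1. Multicuts

**Corollary 4.1.** *Give the grid $\{1,\dots,n\}^N$ capacities in $[1,\Lambda]$ and arbitrary lengths $x_e\ge0$. For each $h>0$, it has a partition into sets of diameter at most $h$ in its shortest-path metric, with cut capacity at most*

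$$C(1+\log\Lambda)\,h^{-1}\sum_ec_ex_e .$$

*Consequently, for any set of terminal pairs, the minimum multicut is at most $C(1+\log\Lambda)$ times the maximum total multicommodity flow.*

*Proof.* Let $v$ be the identity map into the shortest-path metric, with points at distance zero identified. Combine (5), (19) and (20).

For the second statement, use linear programming duality. The maximum flow equals the minimum of $\sum_e c_ex_e$ over all lengths that put every terminal pair at distance at least 1. Take $h=1/2$. ∎

For comparison, the bound for general graphs is logarithmic in the number of terminal pairs [10].

### 4.2. The Logarithm Is Necessary

**Theorem 4.2.** *Let $N\ge3$ and let $\Lambda$ be sufficiently large. There are a continuous field $A=a^2I$ with $1\le a\le\Lambda$, a nonconstant BV map $u$ into a finite metric space, and a number $h>0$, such that every $h$-fine partition satisfies*

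$$h\sum_iJ_A(\chi_{S_i})\ge c\log\Lambda\cdot J_A(u).$$

*Proof.* Graphs of large girth are a standard obstruction to such partitions, and we place one in the grid. Let $g=\lfloor N^{-1}\log_2\Lambda\rfloor-1$. By [8], there is a connected 3-regular graph $H$ of girth at least $g$ on $n\le2^{g+1}$ vertices. Thus $n^N\le\Lambda$.

Let $Z=\{1,\dots,n\}$ with the metric of $H$, and let $h=\lfloor g/2\rfloor-1$. A subset of $Z$ of diameter at most $h$ lies in a ball of radius $h$, so it induces a forest in $H$.

In the grid, fix all coordinates after the third at 1, and define the disjoint connected sets

$$B_i=\{(t,i,1):1\le t\le n\}\cup\{(i,t,2):1\le t\le n\}.$$

Give capacity $\Lambda$ to the edges inside each $B_i$. For each edge $ij$ of $H$ with $i<j$, also give capacity $\Lambda$ to the grid edge from $(j,i,1)\in B_i$ to $(j,i,2)\in B_j$. All other capacities are 1. Put $v=i$ on $B_i$, and $v=1$ elsewhere. Then

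$$\sum_ec_ed_e\le\tfrac32n\Lambda+Nn^N\cdot n\le Cn\Lambda .$$

Consider a grouping of the grid vertices on which $v$ has oscillation at most $h$. Call an edge $ij$ of $H$ *intact* if $B_i\cup B_j$ lies in one group. The intact edges form a forest, so at least $3n/2-n=n/2$ edges of $H$ are not intact.

Each of these requires a cut edge of capacity $\Lambda$, inside $B_i$, inside $B_j$ or between them. One such cut edge accounts for at most three edges of $H$. The cut capacity is therefore at least $n\Lambda/6$.

By (19) and (20), every $h$-fine partition satisfies $\sum_iJ_A(\chi_{S_i})\ge cJ_A(u)$. Since $h\ge c\log\Lambda$, the theorem follows. ∎

## 5. Multi-Class Segmentation with a Label Metric

### 5.1. The Thresholding Theorem for Metric Labels

Next we extend (3). The idea of partitioning at a scale proportional to the distance from the labels comes from [4]; see also [13].

**Theorem 5.1 (Thresholding).** *Let $Y$ be a finite nonempty subset of a separable metric space $Z$, and let $0<\varepsilon\le1$. For every $u\in BV(\Omega;Z)$ there is a labeling $l:\Omega\to Y$ with*

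$$d(l,u)\le(1+\varepsilon)\operatorname{dist}(u,Y)\ \text{ a.e.},\qquad J_A(l)\le\frac{CL}{\varepsilon}J_A(u). \tag{21}$$

*Proof.* We may assume that $Y$ has at least two points. Suppose first that $u$ is regular with control $w$, and put $f=\operatorname{dist}(u,Y)$.

Choose $j_0$ so that $2^{j_0+2}$ is less than the smallest distance in $Y$. For $j\ge j_0$, use (7) to choose $t_j\in(2^j,2^{j+1})$ with

$$J_A(\chi_{\{f<t_j\}})\le2^{-j}\,w(\{2^j<f<2^{j+1}\}). \tag{22}$$

On $\{f<t_{j_0}\}$, let $l$ be the nearest label. The sets that receive different labels in this way have disjoint closures. The rest of $\Omega$ consists of finitely many layers $T_j=\{t_j\le f<t_{j+1}\}$.

To charge each layer only for the variation near it, we change the metric. Define

$$\psi_j(z)=\max\big\{0,\ \min\{\operatorname{dist}(z,Y)-2^{j-1},\ 2^{j+3}-\operatorname{dist}(z,Y)\}\big\},$$

$$d_j(z,z')=\min\{d(z,z'),\ \psi_j(z)+\psi_j(z')\}.$$

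Since $\psi_j$ is nonnegative and 1-Lipschitz, $d_j$ is a pseudometric. With respect to $d_j$, the map $u$ is locally constant where $f\notin[2^{j-1},2^{j+3}]$.

Let $0\le\zeta\le1$ be continuous, equal to 1 on $[1/2,8]$, and supported in $(1/4,16)$. Then $w_j=w\,\zeta(2^{-j}f)$ controls $u$ for $d_j$, and $\sum_jw_j\le6w$.

Apply (6) with $d_j$, $w_j$ and $h_j=\varepsilon2^{j-1}$, and call the parts $S_{ji}$. On $T_j$ we have $\psi_j(u)\ge2^{j-1}$. Hence $u(S_{ji}\cap T_j)$ has diameter at most $h_j$ for $d$ as well.

Choose a point in each nonempty set $S_{ji}\cap T_j$, and give the whole set a label nearest to the value of $u$ at that point. On $T_j$ this gives

$$d(l,u)\le f+2h_j\le(1+\varepsilon)f .$$

By the continuity of $u$, two labels that meet at a point $x$ are at distance at most $4f(x)$. Up to null sets, every interface either lies on some $\partial^*\{f<t_j\}$ or separates two parts of one layer. Using (4), (22) and (6), we obtain

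$$J_A(l)\le\sum_j2^{j+3}J_A(\chi_{\{f<t_j\}})+\sum_j2^{j+4}\,\frac{CL\,w_j(\Omega)}{h_j}\le\frac{CL}{\varepsilon}\,w(\Omega).$$

For general $u$, apply this to the maps $u_n$ of Lemma 2.1. Since $Y$ is finite, BV compactness gives a subsequence of the labelings that converges in $L^1$ and a.e. Both inequalities in (21) pass to the limit. ∎

**Remark.** Let finite sets $Y_n$ increase to a dense subset of $Z$, and let $l_n$ be the labelings for $\varepsilon=1$. By dominated convergence, $l_n\to u$ in $L^1$. Hence

$$J_A(u)\le\liminf_nJ_A(l_n)\le CL\,J_A(u).$$

The interfaces of the thresholded maps thus recover the total variation up to the factor $CL$, as the level sets do exactly in (1).

### 5.2. Optimality Bound for the Convex Relaxation

Let $(Y,d)$ be a finite metric space of labels. Let $\Delta$ be the probability simplex on $Y$, and identify each label $\alpha$ with the vertex $e_\alpha$. The anisotropic version of the relaxation in [5, 15] minimizes the convex functional

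$$E(u)=E^s(u)+\lambda E^d(u),\qquad \lambda\ge0,$$

over BV maps $u:\Omega\to\Delta$. Here

$$E^s(u)=\int_\Omega\Psi(x,Du),\qquad E^d(u)=\sum_\alpha\int_\Omega g_\alpha u_\alpha\,dx,$$

$$\Psi(x,M)=\sup\Big\{\sum_\alpha q_\alpha\cdot M_\alpha:\ |q_\alpha-q_\beta|^*_{A(x)}\le d(\alpha,\beta)\text{ for all }\alpha,\beta\Big\}.$$

For a labeling, $E^s$ is the interface energy (4).

We consider data terms of the form

$$g_\alpha(x)=\sum_{\beta\in Y}\gamma_\beta(x)\,d(\alpha,\beta)^p,\qquad p\ge1,\quad 0\le\gamma_\beta\in L^1(\Omega). \tag{23}$$

This covers $L^p$ denoising and inpainting of a $Y$-valued image, and the fusion of several such images with spatially varying weights.

**Theorem 5.2.** *Assume (23). For every BV map $u:\Omega\to\Delta$ there is a labeling $l$ with*

$$E^s(l)\le CL\,E^s(u),\qquad E^d(l)\le3^pE^d(u).$$

*It agrees with $u$ a.e. on the set where $u$ is a vertex of $\Delta$.*

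*Proof.* Equip $\Delta$ with the transport metric

$$W(z,z')=\sup\Big\{\sum_\alpha\phi_\alpha(z_\alpha-z'_\alpha):\ \phi\text{ is 1-Lipschitz on }Y\Big\}.$$

Then $W(z,e_\beta)=\sum_\alpha z_\alpha d(\alpha,\beta)$. In particular, $Y$ is embedded isometrically in $(\Delta,W)$.

For a 1-Lipschitz $\phi$, the choices $q_\alpha=\phi_\alpha\xi$ with $|\xi|_A^*\le1$ show that

$$\Big|D\sum_\alpha\phi_\alpha u_\alpha\Big|_A\le\Psi(x,Du).$$

Countably many of these linear functions serve as the coordinates of an isometric embedding of $(\Delta,W)$ in $\ell_\infty$. The computation in Lemma 2.1(b) therefore applies with $\mu=\Psi(x,Du)$. Part (a) of that lemma then gives $J_A(u)\le E^s(u)$.

Apply Theorem 5.1 with $\varepsilon=1$. This gives the bound on $E^s(l)$ and the last assertion. For every $\beta$ and a.e. $x$,

$$d(l,\beta)\le W(e_l,u)+W(u,e_\beta)\le3W(u,e_\beta)=3\sum_\alpha u_\alpha d(\alpha,\beta).$$

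Jensen's inequality yields $d(l,\beta)^p\le3^p\sum_\alpha u_\alpha d(\alpha,\beta)^p$. Multiply by $\gamma_\beta$, sum over $\beta$ and integrate. ∎

Finally, let $u$ minimize the relaxed energy, and let $l^*$ be an optimal labeling. Since $E(u)\le E(l^*)$, for data terms of the form (23) the thresholded labeling satisfies

$$E(l)\le\max\{CL,\,3^p\}\,E(l^*). \tag{24}$$

The same bound holds when labels are prescribed on seed regions. The factor in (24) depends neither on the number of labels nor on their metric.
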